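\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\T}{\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bmtx}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\relu}{ReLU}

\begin{document}

\title{\bf\Large The Small-Gain Margin Is the Exact Limit of Deterministic State-Feedback Recovery for Linear Plants With Unknown Recurrent Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how large the unknown dynamics can be before online learning fails to recover a plant. The nominal plant is linear, time-invariant and stabilizable, it satisfies the usual rank condition on the unit circle, and its state is measured. The unknown dynamics are time-invariant, finite-dimensional and contracting, with incremental $L_2$-gain at most $\gamma$. These are the properties certified for Recurrent Equilibrium Networks (RENs). Let $\gamma_\star$ be the best small-gain margin of a static linear gain. For $\gamma<\gamma_\star$, such a gain provides invariant funnels. We prove that for every $\gamma>\gamma_\star$ there are a hidden-state dimension and a contraction rate for which every deterministic causal controller is driven to exponential divergence by some admissible unknown dynamics. This happens without noise and from every initial state outside a proper subspace. Up to time $t$, the divergence is produced by a certified ReLU REN with at most $t+1$ neurons. Hence, when the hidden-state dimension and contraction rate are unrestricted, learning does not increase the critical gain. A local version is given for nonlinear plants with additive inputs.
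\end{abstract}

\section{Introduction}

\subsection{Background and motivations}

An attack or a failure changes the dynamics of a system, and a recovery controller must return the state to its nominal trajectory without a model of the change. Song, Welikala, Antsaklis and Lin \cite{song} propose to learn the change online by a Recurrent Equilibrium Network (REN) \cite{ren} with a certified incremental gain. They combine the learned model with funnel synthesis \cite{reynolds}, and suggest that this description of uncertainty is less conservative than that of $H_\infty$ control. Their funnels are proved for a virtual system containing the learned model.

This raises the question of what can be guaranteed for the actual system. Suppose that the true unknown dynamics have the very properties that a REN certifies. For which incremental gains is recovery possible?

The small-gain theorem gives a sufficient condition that uses no learning, and there is good reason to expect more. The unknown dynamics never change, forget their past, and respond similarly to similar inputs. A controller can therefore replay an old signal and predict the response. We show that this does not raise the critical gain.

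\subsection{Related work}

Xie and Guo \cite{xieguo} studied $x_{t+1}=f(x_t)+u_t+w_{t+1}$ with an unknown scalar memoryless $f$. They proved that the critical Lipschitz constant is $3/2+\sqrt2$, whereas the small-gain margin is $1$. Thus learning does help in that setting. Zhang and Guo \cite{zhangguo} gave an impossibility bound for higher-order scalar models. Liu \cite{liu} recently characterized the threshold for vector-valued memoryless $f$ through a game. These works concern plants in which the input can directly cancel the unknown term.

In robust control, Poolla and Ting \cite{poolla} and Savkin and Petersen \cite{savkin} showed that nonlinear controllers offer no advantage against certain unstructured uncertainties and integral quadratic constraints (IQCs). Their uncertainties may vary with time, so old data need not predict new responses. Results for certain families of linear time-invariant plants appear in \cite{kgp}. For parametric uncertainty, nonlinear dynamic feedback can be necessary \cite{shakouri}. Recent neural control designs handle model mismatch through sufficient small-gain conditions \cite{furieri}. To our knowledge, the critical gain for time-invariant, incrementally bounded dynamics with memory has not been determined before.

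\subsection{Our approach and contributions}

We consider deterministic causal controllers with full state measurement, and linear nominal plants satisfying Asm.~\ref{asm}. The contributions are the following.
\begin{enumerate}
\item The critical incremental gain equals the small-gain margin $\gamma_\star$. Above it, every controller suffers exponential divergence under a single time-invariant contracting system, whose dimension and contraction rate depend only on the plant and the gain (Thm.~\ref{th:main}). Underactuated and non-minimum-phase plants are included.
\item The obstruction occurs within the model class of \cite{song}. Certified ReLU RENs of fixed state dimension force an overshoot that is exponential in their number of neurons.
\item The same threshold holds locally for continuously differentiable plants with additive inputs and state-driven unknown dynamics (Cor.~\ref{cor:nonlinear}).
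\end{enumerate}

As in \cite{xieguo}, we define the unknown dynamics along the closed-loop trajectory and extend them afterwards. We also use Kirszbraun's extension theorem \cite{kirszbraun}, semidefinite duality \cite{duality}, the potential method for balancing signs \cite{spencer}, and monotone equilibrium layers \cite{winston,ren}. The new ingredient is a recursive extension in which the hidden state holds a reserve of energy. If the controller replays the past in a steady pattern, an $H_\infty$ dual certificate shows that the reserve is maintained. If it changes the pattern, the change itself refills the reserve.

Section~\ref{sec:background} states the problem, and Section~\ref{sec:ren} realizes trajectories by RENs. Section~\ref{sec:main} proves the main results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

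\subsection{Notations}

The Euclidean norm of a vector or a square-summable sequence is $|\cdot|$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a vector sequence $z$, we write $\|z\|_1:=\sum_j|z(j)|$ and $\|z\|_\rho:=\sum_{j\ge0}\rho^j|z(j)|$. A superscript $+$ denotes the next value of a variable. A tilde denotes the difference between two values of a variable.

\subsection{Problem Formulation}

Let $\eta_t\in\R^n$ and $\xi_t\in\R^m$ be the deviations of the state and input from their nominal values. Consider
\begin{equation}\label{eq:plant}
\eta_{t+1}=A\eta_t+B\xi_t+Ep_t,\qquad q_t=C\eta_t+D\xi_t,\qquad p=\Delta(q),
\end{equation}
where $q_t\in\R^{n_q}$ and $p_t\in\R^{n_p}$. The interconnection used for the REN in \cite{song} corresponds to $q=\eta$ and $E=I$.

\begin{assumption}\label{asm}
The pair $(A,B)$ is stabilizable, and $\bmtx{zI-A&-B\\C&D}$ has full column rank for all $|z|=1$.
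\end{assumption}

For $q=\eta$, the rank condition only says that $B$ has full column rank.

\begin{definition}
For $\gamma>0$ and $\alpha\in(0,1)$, the class $\cD(\gamma,\alpha,n_h)$ consists of the systems $(\chi_{t+1},p_t)=F(\chi_t,q_t)$ with $\chi_0=0\in\R^{n_h}$ and $F(0,0)=0$ such that, for any two arguments of $F$,
\begin{equation}\label{eq:class}
|\tilde\chi^+|^2+|\tilde p|^2\le\alpha^2|\tilde\chi|^2+\gamma^2|\tilde q|^2 .
\end{equation}
\end{definition}

These systems contract at rate $\alpha$ and have incremental $L_2$-gain at most $\gamma$.

A \emph{controller} is any sequence of maps $(\eta_0,\dots,\eta_t,p_0,\dots,p_{t-1})\mapsto\xi_t$. It may depend on the plant and on $(\gamma,\alpha,n_h)$. There is no restriction on continuity, memory or computation, so every deterministic online learning scheme is included.

The \emph{small-gain margin} $\gamma_\star\in(0,\infty]$ is defined by
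\begin{equation}
\gamma_\star^{-1}:=\inf_{K:\ A+BK\text{ Schur}}\big\|(C+DK)(zI-A-BK)^{-1}E\big\|_{H_\infty}.
\end{equation}
We ask whether a controller can keep $(\eta,q)$ bounded for all $\Delta\in\cD(\gamma,\alpha,n_h)$ when $\gamma>\gamma_\star$.

\section{REN-based Realization of Unknown Dynamics}\label{sec:ren}

A ReLU REN \cite{ren} is a system in which $\chi^+$, $p$ and $v$ are affine functions of $(\chi,w,q)$, and the neuron vector $w$ solves $w=\relu(v)$. We call it \emph{certified} if there are a positive definite quadratic form $\mathcal S$ and a diagonal matrix $\Lambda\succ0$ such that the linear parts of these functions satisfy
\begin{equation}\label{eq:cert}
\mathcal S(\tilde\chi^+)+|\tilde p|^2+2\tilde w^\T\Lambda(\tilde v-\tilde w)<\alpha^2\mathcal S(\tilde\chi)+\gamma^2|\tilde q|^2
\end{equation}
for all $(\tilde\chi,\tilde w,\tilde q)\ne0$. This is the matrix inequality of \cite[Thm.~1]{song} with $(Q,S,R)=(-I,0,\gamma^2I)$. ReLU satisfies $\tilde w^\T\Lambda(\tilde v-\tilde w)\ge0$, so \eqref{eq:cert} gives \eqref{eq:class} in coordinates where $\mathcal S=|\cdot|^2$.

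The next lemma reduces the construction of $\Delta$ to inequalities between pairs of times. Given an integer $L\ge2$, a signal $q$ with $q_t=0$ for $t<0$, and vectors $y_t=(y_t[0],\dots,y_t[L-1])\in\R^{Ln_p}$, put
\begin{equation}\label{eq:windows}
x_t:=L^{-1/2}(q_{t-L+1},\dots,q_t),\qquad p_t:=L^{-1/2}\sum_{i=0}^{L-1}y_{t-i}[i].
\end{equation}

\begin{lemma}\label{lem:real}
Fix $L\ge2$, $J\ge1$, $\beta\in(0,1)$ and $0<\gamma_0<\gamma$. There are $\alpha\in(0,1)$ and $n_h$ with the following property. Suppose that $h_t\in\R^J$, that $(h_{t+1},y_t)=0$ for $t<0$, and that
\begin{equation}\label{eq:pair}
|h_{s+1}-h_{r+1}|^2+|y_s-y_r|^2\le\beta|h_s-h_r|^2+\gamma_0^2|x_s-x_r|^2
\end{equation}
for all $r,s$. Then some $\Delta\in\cD(\gamma,\alpha,n_h)$ maps $q$ to $p$. For each $t$, a certified ReLU REN in this class with at most $t+1$ neurons reproduces $p_0,\dots,p_{t-1}$.
\end{lemma}

\begin{proof}
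Choose $\gamma_1>\gamma_0$ and $\sqrt\beta<\alpha_0<\alpha<1$ with $\alpha_0^{-2L}\gamma_1<\gamma$. Put $X_s:=(\alpha_0h_s,\gamma_1x_s)$ and $Z_s:=(h_{s+1},y_s)$. Then $|Z_s-Z_r|\le|X_s-X_r|$, strictly unless $X_s=X_r$. Kirszbraun's theorem \cite{kirszbraun} extends any $1$-Lipschitz map from a subset of one Euclidean space into another to the whole space. Hence there is a $1$-Lipschitz map $\Phi$ with $\Phi(X_s)=Z_s$ for all $s$. In particular, $\Phi(0)=0$.

Take the state $\chi=(h,u_1,\dots,u_{L-1},o_0,\dots,o_{L-2})$. With $u_0:=q$, $o_{L-1}:=0$, $x:=L^{-1/2}(u_{L-1},\dots,u_0)$ and $X:=(\alpha_0h,\gamma_1x)$, define
\[
Z=(h^+,y)=\Phi(X),\quad u_i^+=u_{i-1},\quad o_{i-1}^+=o_i+L^{-1/2}y[i],\quad p=o_0+L^{-1/2}y[0].
\]
This system realizes \eqref{eq:windows}. Let
\[
\mathcal S(\chi):=\alpha_0^{-2L}|h|^2+\alpha_0^{-4L}\gamma_1^2\sum_{i=1}^{L-1}\alpha_0^{2i}\frac{L-i}{L}|u_i|^2+\sum_{i=0}^{L-2}\frac{\alpha_0^{-2i-2}L}{L-1-i}|o_i|^2,
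\]
and call the last two terms $\mathcal S_u$ and $\mathcal S_o$. Shifting the index gives
\[
\mathcal S_u^+\le\alpha_0^2\mathcal S_u+\alpha_0^{-4L}\gamma_1^2|q|^2-\alpha_0^{-2L}\gamma_1^2|x|^2 .
\]
The inequality $|o+z|^2/(k+1)\le|o|^2/k+|z|^2$ gives $\mathcal S_o^++|p|^2\le\alpha_0^2\mathcal S_o+\alpha_0^{-2L}|y|^2$. Therefore
\begin{equation}\label{eq:storage}
\mathcal S(\chi^+)+|p|^2\le\alpha_0^2\mathcal S(\chi)+\alpha_0^{-4L}\gamma_1^2|q|^2+\alpha_0^{-2L}\big(|Z|^2-|X|^2\big).
\end{equation}
This is an inequality between quadratic forms in the free variables $(\chi,q,Z)$, so it also holds for differences. Since $|\tilde Z|\le|\tilde X|$, the first claim follows.

For the second claim, list the distinct pairs $(X_i,Z_i)$ among the times $-1,\dots,t-1$ as the columns of matrices $\mathbf X$ and $\mathbf Z$. Put $c_i:=(|X_i|^2-|Z_i|^2)/2$. Choose $\delta>0$ with $2\delta\le|X_i-X_j|^2-|Z_i-Z_j|^2$ for all $i\ne j$, and let
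\[
H:=\mathbf X^\T\mathbf X+\mathbf Z^\T\mathbf Z+\delta I+\mathbf 1c^\T-c\mathbf 1^\T .
\]
Replace $\Phi$ by the equilibrium layer
\[
Z=\mathbf Zw,\qquad w=\relu(v),\qquad v=w-\big(Hw-2\mathbf X^\T X+2c-\delta\mathbf 1\big).
\]
This is a linear complementarity problem with $H+H^\T\succ0$, so it has a unique solution \cite{lcp}. For $X=X_j$ and $w$ equal to the $j$th unit vector, the $i$th entry of the bracket is zero if $i=j$. Otherwise it is $\frac12(|X_i-X_j|^2-|Z_i-Z_j|^2)-\delta\ge0$. Thus the layer maps $X_j$ to $Z_j$. Moreover,
\[
\tilde w^\T(\tilde v-\tilde w)=|\tilde X|^2-|\tilde Z|^2-|\tilde X-\mathbf X\tilde w|^2-\delta|\tilde w|^2 .
\]
Together with \eqref{eq:storage}, this gives \eqref{eq:cert} with $\Lambda=\frac12\alpha_0^{-2L}I$.
\end{proof}

\section{The Limit of Funnel-based Online Recovery Control}\label{sec:main}

\subsection{Invariant Funnels Below the Margin}

The positive direction is the classical small-gain argument, which we include for completeness.

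\begin{theorem}\label{th:funnel}
Let Asm.~\ref{asm} hold, $\gamma<\gamma_\star$ and $\alpha\in(0,1)$. There are $K$, $\Omega\succ0$ and $\lambda\in(0,1)$ such that the following holds for every $n_h$ and every $\Delta\in\cD(\gamma,\alpha,n_h)$. Under $\xi_t=K\eta_t$, with any disturbance of norm at most $\bar d$ added to the state equation, the funnels
\[
\{(\eta,\chi):\ \eta^\T\Omega\eta+|\chi|^2\le r_t^2\},\qquad r_{t+1}=\lambda r_t+\|\Omega\|^{1/2}\bar d,\quad r_0\ge0,
\]
are invariant.
\end{theorem}

\begin{proof}
The bounded real lemma \cite{gahinet} gives $K$, $\Omega\succ0$ and $\delta>0$ such that, without disturbance,
\[
(\eta^+)^\T\Omega\eta^+-\eta^\T\Omega\eta\le|p|^2-\gamma^2|q|^2-\delta|\eta|^2 .
\]
Add \eqref{eq:class} with one argument equal to zero. The norm $(\eta^\T\Omega\eta+|\chi|^2)^{1/2}$ then contracts by a factor $\lambda<1$. The triangle inequality accounts for the disturbance.
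\end{proof}

\subsection{Closed-Loop Dynamics Above the Margin}

Above the margin, all trajectories obey an identity that no controller can alter.

\begin{lemma}\label{lem:dual}
Let Asm.~\ref{asm} hold and $\theta>\gamma_\star$. There are $\rho\in(0,1)$, matrices $N,R_0,R_q,R_p$ with $\|N\|\le\rho$ and $R_0\ne0$, and a linear function $\varphi_t$ of $(\eta_t,\xi_t)$ such that, for all inputs $\xi$ and $p$,
\begin{equation}\label{eq:back}
R_0\eta_t=N\varphi_t,\qquad \varphi_t=N\varphi_{t+1}+R_qq_t-R_pp_t .
\end{equation}
There is also a vector $g$ for which $V_j:=(g^\T N^jR_q)^\T$ and $W_j:=(g^\T N^jR_p)^\T$, $j\ge0$, satisfy $|W|=1$ and $|V|\le\theta$.
\end{lemma}

\begin{proof}
For $\rho\in(0,1]$ and $\gamma'>0$, consider the inequality
\begin{equation}\label{eq:lmi}
\bmtx{\rho A&\rho B\\C&D}\Sigma\bmtx{\rho A&\rho B\\C&D}^\T+\diag\big(EE^\T-\Sigma_{11},\,-(\gamma')^{-2}I\big)\prec0
\end{equation}
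in $\Sigma\succeq0$. By the bounded real lemma, with $K=\Sigma_{21}\Sigma_{11}^{-1}$, it is feasible if and only if some $K$ stabilizes $(\rho A,\rho B)$ with gain less than $1/\gamma'$ from $p$ to $q$.

Fix $\gamma_\star<\theta_0<\theta_1<\theta$. We claim that \eqref{eq:lmi} with $\gamma'=\theta_1$ is infeasible for some $\rho\in(\theta_1/\theta,1)$. Suppose not. For $\rho$ near $1$, the rank condition bounds the resulting frequency responses from $p$ to $(\eta,\xi)$ uniformly in $\rho$. So, for a fixed small $\delta>0$, the gain to the enlarged output $(q,\delta\eta,\delta\xi)$ is less than $1/\theta_0$. Applying the equivalence to this output gives solutions of \eqref{eq:lmi} with $\gamma'=\theta_0$ and $\delta^2\Sigma\preceq\theta_0^{-2}I$. A limit point as $\rho\to1$ solves the nonstrict inequality at $\rho=1$. By stabilizability, there is a strict solution at $\rho=1$ for some small $\gamma'$. A convex combination of the two is a strict solution for some $\gamma'>\gamma_\star$, a contradiction.

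Fix such a $\rho$, and separate the convex set of left-hand sides of \eqref{eq:lmi} from the negative definite cone. This gives a nonzero matrix $[R_0\ R_1]^\T[R_0\ R_1]$ whose trace inner product with every left-hand side is nonnegative. Taking $\Sigma=0$, and then large rank-one $\Sigma$, yields
\[
\|R_1\|_F\le\theta_1\|R_0E\|_F,\qquad |R_0\eta|\le|\rho R_0(A\eta+B\xi)+R_1(C\eta+D\xi)|
\]
for all $\eta,\xi$. Put $R_q:=R_1/\rho$, $R_p:=R_0E$ and $\varphi:=R_0(A\eta+B\xi)+R_qq$. The second inequality gives $N$ with $\|N\|\le\rho$ and $R_0\eta=N\varphi$, and \eqref{eq:back} follows.

If $R_p=0$, then $R_1=0$ and $R_0=NR_0(A+BK)$ for a stabilizing $K$. This forces $R_0=0$, which is impossible. Hence $R_p\ne0$, $R_0\ne0$, and $\|R_q\|_F\le\theta\|R_p\|_F$.

Finally, let $g^\T$ range over the rows of $(I-N^\T N)^{1/2}$. By telescoping, the values of $|V|^2$ sum to $\|R_q\|_F^2$, and those of $|W|^2$ sum to $\|R_p\|_F^2$. So some row has $W\ne0$ and $|V|\le\theta|W|$. Rescale that row.
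\end{proof}

\subsection{Construction of the Unknown Dynamics}\label{sec:construction}

We excite the plant with signs $\epsilon_t\in\{-1,1\}$, $t\ge0$, and put $\epsilon_t:=0$ for $t<0$. A \emph{test} consists of a start time $u\ge0$ and numbers $z_u,\dots,z_{u+L-1}$, where $z_t$ is revealed before $\epsilon_t$ is chosen.

\begin{lemma}\label{lem:signs}
If at most $n_0$ tests start at each time, the signs can be chosen online so that every test satisfies, for $u\le v<u+L$,
\[
\Big|\sum_{t=u}^v\epsilon_tz_t\Big|\le\frac1{2\sqrt L}\sum_{t=u}^vz_t^2+\sqrt L\,\big(1+\log(2n_0L)\big).
\]
\end{lemma}

\begin{proof}
Extend each test by zeros. Let $\Psi_v$ be the sum, over all started tests and both choices of $\pm$, of
\[
\exp\sum_{t=u}^v\Big(\pm\frac{\epsilon_tz_t}{\sqrt L}-\frac{z_t^2}{2L}-\frac1L\Big).
\]
Since $\cosh z\le e^{z^2/2}$, one choice of $\epsilon_v$ gives $\Psi_v\le e^{-1/L}(\Psi_{v-1}+2n_0)$. Thus $\Psi_v\le2n_0L$ for all $v$. Take the logarithm of each term.
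\end{proof}

\emph{Parameters.} Let $\gamma>\gamma_\star$, and fix a controller and an initial state. After rescaling $q$, we may assume $\gamma_\star<1<\gamma$. Apply Lem.~\ref{lem:dual} with some $\theta\in(\gamma_\star,1)$. Choose $\sigma\in(0,1/2]$ with
\[
\gamma_0^2:=1+\sigma<\gamma^2,\qquad 1+3\sigma\le\theta^{-2}.
\]
For a large integer $L$, set
\[
\mu:=1+L^{-5},\quad \beta:=1-L^{-5},\quad J:=L^6,\quad M:=L^{1/8},\quad \kappa:=L^{-1/2}\log L .
\]
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $L\to\infty$. They are uniform in the controller, the initial state, and all times and lags. We take $L$ large enough for all estimates below, and in particular so that $\rho\mu\le\sqrt\rho$. Note that $\mu^{-J}\le e^{-L/2}$ and $|V_j|+|W_j|=O(\rho^j)$.

Extend $\varphi$ to negative times by the second equation of \eqref{eq:back} with $q=p=0$, and put $\psi_t:=g^\T\varphi_t$. Define the \emph{scale}
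\begin{equation}\label{eq:scale}
a_t:=L^{-8}\max_{s\le t}\mu^{t-s}|q_s| .
\end{equation}
Thus $a_s\le\mu^{s-t}a_t$ for $s\le t$. Call $t$ a \emph{jump} if $a_t>\mu a_{t-1}$. In that case $|q_t|=L^8a_t$.

\emph{Episodes.} We construct data satisfying \eqref{eq:pair} in episodes. An episode starts at a jump $t_0$ such that all earlier data satisfy \eqref{eq:pair} and
\begin{equation}\label{eq:start}
|(h_{s+1},y_s)|\le L^{-30}a_{t_0}\qquad(s<t_0).
\end{equation}
For the rest of this subsection, we shift the clock so that the episode starts at time $0$. At step $\tau$, lags range over $1\le k\le\tau+t_0+1$. They cover all earlier data, including the zero data point.

We first construct auxiliary sequences: a scalar sequence $\hat h_{s+1}$ supported on $[1,s+1]$, and an $\R^{n_p}$-valued sequence $\hat y_s$ supported on $[0,s]$. Both are zero for $s<0$. Write $\hat Z_s:=(\hat h_{s+1},\hat y_s)$ and, for $r\le s$,
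\[
c(s,r):=\beta|\hat h_s-\hat h_r|^2+\min\{|x_s-x_r|^2,M^2a_s^2\}+\sigma|x_s-x_r|^2 .
\]
We maintain
\begin{equation}\label{eq:inv}
|\hat Z_s-\hat Z_r|^2+\sigma a_s^2\le c(s,r)\quad(r<s,\ s\ge0),\qquad \|\hat y_s\|_1\le Ma_s .
\end{equation}

At time $\tau\ge0$, the controller chooses $\xi_\tau$, which determines $q_\tau$, $\varphi_\tau$ and $a_\tau$. If $|\varphi_\tau|>L^{50}a_\tau$, the episode \emph{ends}. Otherwise, step $\tau$ consists of the following three operations.

\emph{1) Choose weights on the past.} Let $\omega(u):=a_\tau W_{\tau-u}$ for $0\le u\le\tau$, so $|\omega|\le a_\tau$. Let $\pi=\pi^\tau$ be a probability vector on the lags that minimizes
\begin{equation}\label{eq:qp}
\sum_k\pi_k\Big(c(\tau,\tau-k)+2\langle\omega,\hat y_{\tau-k}\rangle-|\hat Z_{\tau-k}|^2\Big)+\Big|\sum_k\pi_k\hat Z_{\tau-k}\Big|^2 .
\end{equation}
Call $k$ \emph{near} if $|x_\tau-x_{\tau-k}|\le Ma_\tau$, and let $f_\tau$ be the total weight of the other lags. With $b_0=d_0=0$, put
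\begin{align*}
d_\tau&:=\Big|\sum_k(\pi_k^\tau-\pi_k^{\tau-1})\hat h_{\tau-k}\Big|\quad(\tau\ge1),\qquad \bar x_\tau:=\sum_k\pi_kx_{\tau-k},\\
\nu_\tau&:=\Big|\sum_{k\text{ near}}\pi_k(x_\tau-x_{\tau-k})\Big|^2+\tfrac12f_\tau^2M^2a_\tau^2 .
\end{align*}

\emph{2) Update the auxiliary data.} Define the \emph{reserve} $b_{\tau+1}\ge0$ by
\begin{equation}\label{eq:reserve}
b_{\tau+1}^2:=\min\big\{L^4a_\tau^2,\ \beta(b_\tau^2+d_\tau^2)+\nu_\tau+\sigma|x_\tau-\bar x_\tau|^2-(1+\sigma)a_\tau^2\big\}.
\end{equation}
Lem.~\ref{lem:reserve} will show that the right-hand side is positive. With $e_r$ the $r$th unit sequence, set
\begin{equation}\label{eq:update}
\hat h_{\tau+1}:=\sum_k\pi_k\hat h_{\tau+1-k}+b_{\tau+1}e_{\tau+1},\qquad
\hat y_\tau:=\operatorname{proj}\Big(\sum_k\pi_k\hat y_{\tau-k}+\omega\Big),
\end{equation}
where $\operatorname{proj}$ is the Euclidean projection onto $\{\|\cdot\|_1\le Ma_\tau\}$.

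\emph{3) Produce the actual data.} Write $\nabla_kz_t:=z_t-z_{t-k}$. Choose $\epsilon_\tau$ by Lem.~\ref{lem:signs}, where the following $2J+1$ tests start at each time $u\ge0$:
\begin{equation}\label{eq:tests}
z_t=\epsilon_{t-k},\qquad z_t=\frac{\nabla_k\psi_t}{Ma_u}\qquad(1\le k\le J),\qquad\text{and}\qquad z_t=\frac{\psi_t}{Ma_u}.
\end{equation}
Define
\begin{equation}\label{eq:actual}
h_{\tau+1}[i]:=\sum_{r\equiv i\ (\mathrm{mod}\ J)}\hat h_{\tau+1}(r),\qquad y_\tau[i]:=L^{-1/2}\sum_u\hat y_\tau(u)\epsilon_{u+i},
\end{equation}
and apply the value $p_\tau$ given by \eqref{eq:windows}.

The vector $y_\tau$ involves signs that have not yet been chosen, but $p_\tau$ does not. Indeed, put $P_s(j):=\hat y_s(s-j)$ and $\bar P_t:=L^{-1}\sum_{i=0}^{L-1}P_{t-i}$. Then, for all $t\le\tau$,
\begin{equation}\label{eq:p}
p_t=\sum_{l\ge0}\bar P_t(l)\epsilon_{t-l}+O(L^{-29}a_0),
\end{equation}
where the remainder comes from the data preceding the episode. If the episode ends, we choose its next $L$ signs at once, setting the remaining coefficients of the tests involving $\psi$ to zero. This completes all its vectors $y_s$.

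We record three facts. First, for $1\le k\le J$ and any interval $I$ of at most $L$ times, the tests give
\begin{equation}\label{eq:auto}
\frac1L\sum_{t\in I}\epsilon_t\epsilon_{t-k}=O(\kappa).
\end{equation}
Second, the projection is soft thresholding, so it does not increase the norm of any entry. Induction in \eqref{eq:update} gives
\begin{equation}\label{eq:entries}
0\le\hat h_s(r)\le b_r\le L^2a_{r-1},\qquad |\hat y_s(u)|\le\sum_{r=u}^sa_r|W_{r-u}|=O(\mu^{u-s}a_s).
\end{equation}
Third, the argument of the projection has entries $O(a_\tau)$ and $1$-norm at most $(M+O(1))a_\tau$. Its Euclidean norm is therefore $O(\sqrt Ma_\tau)$. Scaling it by $1-O(1/M)$ puts it in the ball, so
\begin{equation}\label{eq:move}
\text{the projection in \eqref{eq:update} moves its argument by }O(M^{-1/2}a_\tau).
\end{equation}

\begin{lemma}\label{lem:consistent}
As long as the right-hand side of \eqref{eq:reserve} is nonnegative, an episode preserves \eqref{eq:inv} and \eqref{eq:pair}.
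\end{lemma}

\begin{proof}
Let $\bar Z$ and $\bar y$ be the $\pi$-averages of $\hat Z_{\tau-k}$ and $\hat y_{\tau-k}$, and put
\[
v:=\sum_k\pi_kc(\tau,\tau-k)-\frac12\sum_{k,l}\pi_k\pi_l|\hat Z_{\tau-k}-\hat Z_{\tau-l}|^2 .
\]
At a minimizer of \eqref{eq:qp}, each partial derivative is at least the $\pi$-average of the partial derivatives. This reads
\begin{equation}\label{eq:kkt}
|\bar Z-\hat Z_{\tau-k}|^2+2\langle\omega,\bar y-\hat y_{\tau-k}\rangle+v\le c(\tau,\tau-k)\quad\text{for all }k.
\end{equation}

To bound $v$ from below, bound each squared distance by the corresponding value of $c$. This is allowed by \eqref{eq:inv}, and is trivial when both times are negative. Then treat the three terms of $c$ separately, using
\[
\sum_k\pi_k|z_k|^2-\frac12\sum_{k,l}\pi_k\pi_l|z_k-z_l|^2=\Big|\sum_k\pi_kz_k\Big|^2 .
\]
By \eqref{eq:update}, the first term contributes $\beta|\hat h_\tau-\sum_k\pi_k\hat h_{\tau-k}|^2=\beta(b_\tau^2+d_\tau^2)$. The third contributes $\sigma|x_\tau-\bar x_\tau|^2$.

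For the second term, let $z_k:=x_\tau-x_{\tau-k}$, $f:=f_\tau$ and $\Gamma:=\sum_{k\text{ near}}\pi_k|z_k|^2$. Bound the minimum by $|z_k-z_l|^2$ if both lags are near, and by $M^2a_\tau^2$ otherwise. The contribution is at least
\[
\Gamma+fM^2a_\tau^2-(1-f)\Gamma+\Big|\sum_{k\text{ near}}\pi_kz_k\Big|^2-\Big(f-\frac{f^2}2\Big)M^2a_\tau^2\ge\nu_\tau .
\]
Hence $v\ge b_{\tau+1}^2+|\omega|^2+\sigma a_\tau^2$. Since $e_{\tau+1}$ is orthogonal to all earlier $\hat h_s$, \eqref{eq: kkt} gives the first inequality of \eqref{eq:inv} before the projection. The projection preserves it, because all earlier $\hat y_s$ lie in the ball.

Now take $r<s$ with $s\ge0$, and compare auxiliary and actual distances. By \eqref{eq:entries}, all the hidden vectors involved have norm $O(L^7a_s)$. Entries with index at most $s+1-J$ have total $1$-norm $O(L^7\mu^{-J}a_s)$. On the remaining entries, the first map in \eqref{eq:actual} is an isometry. By \eqref{eq:auto} and $\|\hat y_s-\hat y_r\|_1\le2Ma_s$, the second map changes the squared distance by $O(M^2\kappa a_s^2)$. Data preceding the episode add errors of at most $L^{-30}a_s$ to the distances. Each squared distance therefore changes by $o(a_s^2)$. The term $\sigma a_s^2$ in \eqref{eq:inv} absorbs these errors, which gives \eqref{eq:pair}.
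\end{proof}

Call step $s$ \emph{rich} if it is a jump or if $d_s>L^{3/4}a_s$. The following is the main estimate.

\begin{lemma}\label{lem:gain}
Suppose that the episode has not ended by time $\tau$, that $b_{s+1}^2\ge L^4a_s^2/2$ for $0\le s<\tau$, and that no step in $(\tau-4L,\tau]$ is rich. Then $\nu_\tau\ge(1+2\sigma)a_\tau^2$.
\end{lemma}

\begin{proof}
Write $a:=a_\tau$ and $\pi:=\pi^\tau$. Step $0$ is a jump, so $\tau\ge4L$. Also, $a_s=(1-o(1))a$ on $[\tau-4L,\tau]$.

\emph{1) The weights are almost constant.} Fix $s\in(\tau-3L,\tau]$. On the indices $1,\dots,s-1$, define the strictly lower triangular substochastic matrix $\Pi(u,u-k):=\pi_k^{u-1}$, and let $G:=(I-\Pi)^{-1}$. The entries of $G$ lie in $[0,1]$, and \eqref{eq:update} gives $\hat h_u=\sum_rG(u,r)b_re_r$.

Consider the row vectors $z(u):=\pi^s_{s-u}-\pi^{s-1}_{s-u}$ and $w:=zG$. Then $|w(r)|\le1$ and $d_s^2=\sum_rw(r)^2b_r^2$. Since $z=w-w\Pi$, and $b_r\ge L^2a/2$ for $s-L<r<s$, we obtain
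\[
\|\pi^s-\pi^{s-1}\|_\rho\le2\sum_r\rho^{s-r}|w(r)|+2\rho^s=O\Big(\frac{d_s}{L^2a}+\rho^L\Big)=O(L^{-5/4}).
\]
Summing over $s$ shows that $\|\pi^s-\pi\|_\rho=o(1)$ throughout $(\tau-3L,\tau]$.

\emph{2) The coefficients $P_s$ are almost constant.} Define $P^*(j):=0$ for $j<0$, and
\begin{equation}\label{eq:pstar}
P^*(j):=\sum_k\pi_kP^*(j-k)+aW_j\qquad(j\ge0).
\end{equation}
A shift by $k$ multiplies $\|\cdot\|_\rho$ by $\rho^k$, so $\|P^*\|_\rho=O(a)$. By \eqref{eq:entries}, $\delta_s:=\|P_s-P^*\|_\rho$ is $O(a)$ for all $s<\tau$. For $s\in(\tau-3L,\tau)$, equations \eqref{eq:update} and \eqref{eq:move} and part 1) give
\[
\delta_s\le\sum_k\pi^s_k\rho^k\delta_{s-k}+o(a).
\]
Induction yields $\delta_s\le o(a)/(1-\rho)+O(a\rho^{s-\tau+3L})$. Hence $\delta_s=o(a)$ on $(\tau-2L,\tau)$. Averaging gives
\begin{equation}\label{eq:pbar}
\|\bar P_t-P^*\|_\rho=o(a)\qquad(\tau-L<t<\tau).
\end{equation}

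\emph{3) Correlation of $p$ with the signs.} Let $\ell:=\lceil\sqrt L\rceil$ and $I:=[\tau-L+1,\tau-\ell]$. For $0\le j<\ell$ and $k\ge0$, we claim that
\begin{equation}\label{eq:pcorr}
\frac1L\sum_{t\in I}\epsilon_tp_{t+j-k}=\frac1L\sum_{t\in I}\bar P_{t+j-k}(j-k)+O(M\kappa a),
\end{equation}
where the sum on the right is zero if $k>j$.

Substitute \eqref{eq:p}. The term $l=j-k$ gives the stated sum. By \eqref{eq:entries}, the terms with $k+l-j>J$ contribute $O(L^5\mu^{-J}a)$. For each remaining $l$, sum by parts in $t$ and use \eqref{eq:auto}. These terms total $O(M\kappa a)$, because $\|\bar P_t\|_1\le Ma$ and $\|\bar P_{t+1}-\bar P_t\|_1\le2Ma/L$. This proves \eqref{eq:pcorr}.

Combining \eqref{eq:pbar}, \eqref{eq:pcorr} and $|W_j|=O(\rho^j)$, we get, uniformly in $k$,
\[
m_k:=\frac1L\sum_{t\in I}\epsilon_t\sum_{j<\ell}W_j^\T\nabla_kp_{t+j}=\sum_{j\ge0}W_j^\T\big(P^*(j)-P^*(j-k)\big)+o(a).
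\]
By \eqref{eq:pstar} and $|W|=1$,
\begin{equation}\label{eq:mk}
m_k=O(a),\qquad \sum_k\pi_km_k=a+o(a).
\end{equation}

\emph{4) Correlation of $q$ with the signs.} Iterate \eqref{eq:back} backward from $|\varphi_\tau|\le L^{50}a$, using \eqref{eq:scale} and \eqref{eq:p}. This gives
\begin{equation}\label{eq:phi}
|\varphi_t|=O\big((L^{50}\mu^{t-\tau}+L^{-29})a\big)\qquad(t\le\tau).
\end{equation}
For $t\in I$, applying \eqref{eq:back} $\ell$ times now yields
\begin{equation}\label{eq:identity}
\nabla_k\psi_t=\sum_{j<\ell}\big(V_j^\T\nabla_kq_{t+j}-W_j^\T\nabla_kp_{t+j}\big)+O(\rho^\ell L^{50}a).
\end{equation}

Let $k$ be near. Since $|p_t|=O(Ma)$, Young's convolution inequality in \eqref{eq:identity} gives $\sum_{t\in I}(\nabla_k\psi_t)^2=O(LM^2a^2)$. The tests \eqref{eq:tests} starting at $\tau-L+1$ therefore give
\begin{equation}\label{eq:causal}
\frac1L\sum_{t\in I}\epsilon_t\nabla_k\psi_t=O(M\kappa a)=o(a).
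\end{equation}
For $k>J$, this uses the last test, together with $\psi_{t-k}=O(L^{-29}a)$ from \eqref{eq:phi}.

Define $\zeta\in\R^{Ln_q}$ to have the block $L^{-1/2}\sum_{j<\ell,\ u-j\in I}V_j\epsilon_{u-j}$ at position $u\in(\tau-L,\tau]$. By \eqref{eq:auto}, $|\zeta|^2\le\theta^2+o(1)$. Multiply \eqref{eq:identity} by $\epsilon_t/L$, sum over $I$, and use \eqref{eq:causal}. The result is
\[
\langle\zeta,x_\tau-x_{\tau-k}\rangle=m_k+o(a)\qquad(k\text{ near}).
\]

If $f_\tau\ge M^{-1/2}$, then $\nu_\tau\ge Ma^2/2$, which suffices. Otherwise, \eqref{eq:mk} gives
\[
\Big\langle\zeta,\sum_{k\text{ near}}\pi_k(x_\tau-x_{\tau-k})\Big\rangle=a+o(a).
\]
By the Cauchy--Schwarz inequality, $\nu_\tau\ge(\theta^{-2}-o(1))a^2\ge(1+2\sigma)a^2$.
\end{proof}

\begin{lemma}\label{lem:reserve}
Every step of an episode is well defined, and $b_{\tau+1}^2\ge(L^4-8L)a_\tau^2$.
\end{lemma}

\begin{proof}
Let $\bar b_\tau$ be the right-hand side of \eqref{eq:reserve} divided by $a_\tau^2$. We argue by induction on $\tau$.

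At a jump, $|q_s|\le|q_\tau|/\mu$ for all $s<\tau$. The last block of $x_\tau-\bar x_\tau$ then shows that
\[
|x_\tau-\bar x_\tau|\ge L^{-1/2}(1-\mu^{-1})L^8a_\tau\ge L^{5/2}a_\tau/2 .
\]
Thus $\bar b_\tau=L^4$. At any other step, $(1-\beta\mu^{-2})L^4=o(1)$ implies
\[
\bar b_\tau\ge\min\Big\{L^4,\ \bar b_{\tau-1}+\frac{d_\tau^2}{2a_\tau^2}+\frac{\nu_\tau}{a_\tau^2}-1-2\sigma\Big\}.
\]
Since $L^{3/2}/2\ge8L+2$, every rich step restores $\bar b_\tau=L^4$. Each of the next $4L-1$ steps loses at most $2$. After these, Lem.~\ref{lem:gain} shows that there is no further loss before the next rich step.
\end{proof}

\subsection{Impossibility of Recovery Above the Margin}

We return to the original clock and join the episodes.

\begin{theorem}\label{th:main}
Let Asm.~\ref{asm} hold and $\gamma>\gamma_\star$. There are $n_h$, $\alpha\in(0,1)$, $\mu>1$ and a nonzero seminorm $|\cdot|_*$ on $\R^n$, depending only on the plant and $\gamma$, such that the following hold for every deterministic causal controller and every $\eta_0$.
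\begin{enumerate}
\item There is a single $\Delta\in\cD(\gamma,\alpha,n_h)$ for which the closed loop \eqref{eq:plant} satisfies
\begin{equation}\label{eq:main}
\max_{0\le s\le t}\big(|\eta_s|+|q_s|\big)\ge\mu^t|\eta_0|_*\qquad\text{for all }t\ge0 .
\end{equation}
\item For each $t$, the inequality at time $t$ also holds for some certified ReLU REN in $\cD(\gamma,\alpha,n_h)$ with at most $t+1$ neurons.
\end{enumerate}
If $q=\eta$, then $|\cdot|_*$ is a norm.
\end{theorem}

\begin{proof}
Use the parameters of Section~\ref{sec:construction}. Output zero until the first time at which $q_t\ne0$. That time, if it exists, is a jump satisfying \eqref{eq:start}, and we start an episode there.

Suppose that an episode ends at time $\tau$. By Lems.~\ref{lem:consistent} and \ref{lem:reserve}, the data so far satisfy \eqref{eq:pair}. By \eqref{eq:start}, \eqref{eq:inv} and \eqref{eq:entries}, their outputs $(h_{s+1},y_s)$ lie in the ball of radius $L^8a_\tau$. Extend the map $(\sqrt\beta h_s,\gamma_0x_s)\mapsto(h_{s+1},y_s)$ by Kirszbraun's theorem, and project its values onto this ball.

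From time $\tau$ on, we \emph{wait}, generating the data with this fixed map. This preserves \eqref{eq:pair}. We stop waiting at the first $t>\tau$, if any, with
\[
a_t\ge L^{40}\mu^{t-\tau}a_\tau .
\]
Such a time is a jump and satisfies \eqref{eq:start}. A new episode, with its own signs, starts there.

This defines an infinite trajectory satisfying \eqref{eq:pair} and $|p_t|\le L^9a_t$. Let $\mathcal M_t$ be the left-hand side of \eqref{eq:main}. We show that
\begin{equation}\label{eq:peak}
\mathcal M_t\ge c_1a_t
\end{equation}
for a constant $c_1>0$ depending only on the plant and $\gamma$. This is trivial before the first episode. There are three other cases.

1) Suppose that step $t$ is executed in an episode. Then $|h_{t+1}|\ge b_{t+1}\ge a_t$. On the other hand, \eqref{eq:pair} with $r=-1$ gives $|h_{s+1}|^2\le\beta|h_s|^2+2\mathcal M_t^2$ for $s\le t$. Hence $a_t^2\le2L^5\mathcal M_t^2$.

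2) Suppose that an episode ends at $t$. Either $t$ is a jump and $|q_t|=L^8a_t$, or $a_t=\mu a_{t-1}$ and case 1) applies at $t-1$.

3) Suppose that we are still waiting at $t$, after an episode that ended at $\tau<t$. Then $a_s\le L^{40}\mu^{s-\tau}a_\tau$ on $[\tau,t]$, and \eqref{eq:back} gives
\[
L^{50}a_\tau<|\varphi_\tau|\le\rho^{t-\tau-1}|R_0\eta_t|+O(L^{49}a_\tau).
\]
Thus $|R_0\eta_t|\ge\rho^{\tau+1-t}a_\tau\ge\rho L^{-40}a_t$. This proves \eqref{eq:peak}.

Next, \eqref{eq:back} gives
\[
R_0\eta_0=N^tR_0\eta_t+\sum_{j<t}N^{j+1}(R_qq_j-R_pp_j).
\]
Since $|q_j|,|p_j|\le L^9\mu^{j-t}a_t$ and $\rho\mu<1$, the quantity $\mu^t|R_0\eta_0|$ is at most a constant times $|\eta_t|+a_t$. Also, $\mu^t|q_0|\le L^8a_t$. By \eqref{eq:peak}, inequality \eqref{eq:main} holds with
\[
|\eta|_*:=c_2\Big(|R_0\eta|+\min_\xi|C\eta+D\xi|\Big)
\]
for a suitable $c_2>0$. Undoing the rescaling of $q$ only changes the constant. This seminorm is nonzero, and it is a norm when $q=\eta$.

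Finally, Lem.~\ref{lem:real} gives a causal $\Delta\in\cD(\gamma,\alpha,n_h)$ that maps the constructed $q$ to the constructed $p$. The controller is deterministic, so by induction on $t$ the constructed trajectory is the closed-loop trajectory for this $\Delta$. The REN of Lem.~\ref{lem:real} produces the same $\eta_s$ and $q_s$ for $s\le t$.
\end{proof}

The threshold persists near an equilibrium of a nonlinear plant.

\begin{corollary}\label{cor:nonlinear}
Consider $\eta_{t+1}=f(\eta_t)+B\xi_t+p_t$ with $p=\Delta(\eta)$. Assume that $f$ is continuously differentiable with $f(0)=0$, that $B$ has full column rank, and that $(A,B)$ is stabilizable for $A:=f'(0)$. Compute $\gamma_\star$ with $C=E=I$ and $D=0$.
\begin{enumerate}
\item If $\gamma<\gamma_\star$, then for each $\alpha\in(0,1)$ a static gain makes the origin locally exponentially stable, uniformly over all classes $\cD(\gamma,\alpha,n_h)$.
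\item If $\gamma>\gamma_\star$, there are $r_0>0$, $\alpha\in(0,1)$ and $n_h$ such that, for every deterministic causal controller and every $\eta_0\ne0$, some $\Delta\in\cD(\gamma,\alpha,n_h)$ gives $\sup_t|\eta_t|>r_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\phi$ be the map $\eta\mapsto f(\eta)-A\eta$, precomposed with the projection onto the ball of radius $r_0$. Its Lipschitz constant tends to zero with $r_0$. For the first claim, treat $\phi(\eta)$ as the disturbance in the proof of Thm.~\ref{th:funnel}. The contraction factor remains below $1$ for small $r_0$.

For the second claim, past values of $p$ are determined by past states and inputs, so the controller is a function of the state history. Apply Thm.~\ref{th:main} to this controller and the linearized plant, with a gain $\gamma'\in(\gamma_\star,\gamma)$. Subtract $\phi(\eta)$ from the output of the resulting system. For small $\delta>0$ and then small $r_0$, the bound
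\[
|\tilde p-\tilde\phi|^2\le(1+\delta)|\tilde p|^2+(1+\delta^{-1})|\tilde\phi|^2
\]
shows that the modified system satisfies \eqref{eq:class} with gain $\gamma$ and a fixed $\alpha<1$. The nonlinear and linear trajectories agree up to and including their first exit from the ball. By \eqref{eq:main}, this exit occurs.
\end{proof}

\begin{remark}
The funnels of \cite{song} assume bounded unknown dynamics, and their radius is proportional to the bound. Above $\gamma_\star$, such a dependence cannot be learned away. Project the output of the system in Thm.~\ref{th:main} onto a ball of radius $\bar\Delta$, which preserves \eqref{eq:class}. The trajectory is unchanged until the projection acts, and $|p_t|\le\gamma(1-\alpha^2)^{-1/2}\max_{s\le t}|q_s|$. Hence $\sup_t(|\eta_t|+|q_t|)\ge\bar\Delta\sqrt{1-\alpha^2}/\gamma$ whenever $|\eta_0|_*>0$, however small $\eta_0$ is.
\end{remark}

\begin{remark}
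An incremental IQC $(Q,S,R)$ with $Q\prec0$ and $R-SQ^{-1}S^\T\succ0$ becomes a unit gain bound in the variables
\[
p':=(-Q)^{1/2}(p+Q^{-1}S^\T q),\qquad q':=(R-SQ^{-1}S^\T)^{1/2}q .
\]
Both theorems therefore apply to such IQCs whenever the transformed plant satisfies Asm.~\ref{asm}.
\end{remark}

\section{Examples}\label{sec:examples}

Two scalar plants illustrate the roles of nonlinearity, memory and model knowledge.

First, let $\eta_{t+1}=\xi_t+p_t$ and $q=\eta$. A gain $K\in(-1,1)$ gives the $H_\infty$ norm $1/(1-|K|)$, so $\gamma_\star=1$. The critical gain depends on the class of unknown dynamics.
\begin{enumerate}
\item If $\Delta$ is linear and time-invariant, every gain can be handled in the noise-free loop. Write $p_t=\sum_{j\le t}g_j\eta_{t-j}$ and let $\eta_0\ne0$. The controller $\xi_t=-\sum_{j<t}(\eta_{j+1}/\eta_0)\eta_{t-j}$ gives $\eta_{t+1}=g_t\eta_0$ by induction. Hence $\sum_{t\ge1}\eta_t^2\le\gamma^2\eta_0^2$.
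\item If $\Delta$ is nonlinear and memoryless, every gain below $3/2+\sqrt2$ can be handled \cite{xieguo}.
\item If $\Delta$ is nonlinear and has memory, Thms.~\ref{th:funnel} and \ref{th:main} show that the critical gain is exactly $1$.
\end{enumerate}
Thus Thm.~\ref{th:main} cannot be obtained from linear or from memoryless perturbations.

Second, consider the actuator fault $\eta_{t+1}=\lambda_0\eta_t+\xi_t+p_t$ with $q=\xi$ and $\lambda_0>1$. For a stabilizing $K$, the function $zK/(z-\lambda_0-K)$ is bounded and analytic outside the unit disk, and equals $-\lambda_0$ at $z=\lambda_0$. The $H_\infty$ norm is therefore at least $\lambda_0$, with equality for $K=-\lambda_0$. So $\gamma_\star=1/\lambda_0$.

If $\Delta$ is known and $\gamma<1$, the contraction mapping theorem solves $\xi_t+p_t=-\lambda_0\eta_t$ at each step. The state then vanishes after one step, and \eqref{eq:class} shows that $\chi_t$ and $\xi_t$ decay. For $1/\lambda_0<\gamma<1$, every fault can thus be recovered from once its model is given, but no deterministic controller can learn to recover from all of them.

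\section{Conclusion}\label{sec:conclusion}

For linear plants satisfying Asm.~\ref{asm}, we showed that the critical incremental gain for deterministic online recovery with full state measurement is the small-gain margin. Below it, a static gain gives invariant funnels for the actual system. Above it, every such controller is defeated by time-invariant contracting dynamics, and certified RENs force arbitrarily large overshoots. A guarantee beyond $\gamma_\star$ therefore needs more prior information than the gain certificate, for example a bound on the network size or a sufficiently short memory.

We have not treated the boundary case $\gamma=\gamma_\star$ or randomized controllers. The hidden-state dimension in our construction is also very large. The critical gain for a prescribed small dimension, and for the decentralized unknown dynamics of networked plants, remain to be determined.

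\end{document}
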